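# STABLE DELETIONS FROM STABLE ATTENUATIONS: SHARP EXPONENTS FOR SPARSE CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an activation has several nonnegative $k$-sparse explanations, slightly attenuating other features can make the removal of a target less sensitive to noise. We determine how much stability this can buy. Suppose an intervention removes the target, attenuates every other feature by at most $c$, and amplifies noise by at most $K$. Put $\beta=(K^2-c)/(K(1-c))$. Deleting the target alone then amplifies noise by at most $\beta^{2k-1}$, and this is sharp for all $K,c,k$. Thus vanishing collateral can reduce amplification to its $(2k-1)$-th root, and no further. At mutual coherence $\mu$, the exponent falls to $2\lceil k/k_\mu\rceil-1$, where $k_\mu=(1+1/\mu)/2$ is the classical uniqueness threshold. This exponent is sharp when $k_\mu$ is an integer dividing $k$. On Gram graphs of treewidth $t$, the sharp exponent is $t$, however large the sparsity. Conversely, a multiscale interpolation construction shows that a graph class admits a bound independent of sparsity only if its treewidth is bounded. Planarity and maximum degree three do not suffice.

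## 1 INTRODUCTION

A sparse autoencoder writes an activation as a nonnegative combination of a few decoder directions, and a feature is removed by subtracting its contribution. If several codes fit the activation, the result may depend on which one is used. Anonymous (2026) measure this dependence by a noise-amplification modulus. They show that, at a fixed stability budget, partial attenuation can cause arbitrarily less collateral change than any binary deletion. In their two separating families, however, deleting the target alone has modulus only $2/\sqrt3$ or $5/4$, and the unbounded advantage arises as the budget approaches that value. This suggests a question: *if an intervention close to a deletion is stable, how unstable can the deletion be?*

Take three unit columns proportional to $(1,x,x^2,\dots)$, at $x=1/K,\delta,2\delta$. Multiplying their coefficients by $(1,K\delta,2K\delta)$ acts as $K$ times a shift, so it amplifies noise by at most $K$. As $\delta\to0$, these weights approach deletion of the first column. But that column approaches distance $K^{-2}$ from the span of the others, so its deletion amplifies noise by almost $K^2$. Rounding two tiny weights to zero has squared the modulus.

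We find the largest power that rounding can produce under three assumptions on the decoder.

| Assumption | Bound on the deletion modulus | Sharpness |
|---|---|---|
| None | $\beta^{2k-1}$ | Exact supremum |
| Coherence at most $\mu$ | $4k\,\beta^{2\lceil k/k_\mu\rceil-1}$ | Exact exponent for integer $k_\mu$ dividing $k$ |
| Treewidth at most $t$ | $\sqrt t\,\beta^{t}$ | Exact exponent for $t\le 2k-1$ |

We also prove that *every* graph of treewidth $t$ supports an exponent $t^{\Omega(1)}$. Treewidth therefore decides which correlation patterns allow rounding at a cost independent of sparsity.

**Relation to prior work.** The model, modulus, and collateral measure are due to Anonymous (2026). Their circuit theorem implies that the deletion modulus is finite under our hypothesis, but gives no uniform bound. Their hyperbolic formula covers $k=1$.

For an invertible dictionary without sparsity constraints, our question concerns a spectral projection of a matrix contraction. Bounds through von Neumann's inequality and Blaschke products, with extremal examples built from Szegő kernels, are well established (Nikolski, 2006; Davies and Simon, 2006; Szehr, 2014; Fouchet, 2025). Tests on boundedly many coordinates appear as $n$-point multiplier norms (Aleman et al., 2020). Theorem 2 adapts this method to the two sign budgets of nonnegative codes.

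Those bounds depend on the degree of the minimal polynomial. Our main contribution is to replace that degree by the coherence or treewidth of the eigenvectors, and to prove the converse for treewidth. To our knowledge, these results are new even for unconstrained matrices. The tools include radial isotropic position (Barthe, 1998; Forster, 2002) and Euclidean embedding (Schoenberg, 1935). The penalty argument for graph minors follows Colin de Verdière (1998), who related eigenvalue multiplicity to treewidth.

## 2 THE EXCHANGE RATE BETWEEN ATTENUATION AND DELETION

Let $D=[d_1,\dots,d_m]$ have unit columns and Gram matrix $\Gamma=D^\top D$. Its *coherence* is $\max_{i\ne j}|\Gamma_{ij}|$. Its *Gram graph* joins $i\ne j$ when $\Gamma_{ij}\neq0$. Products and functions of vectors are taken coordinatewise, and unmarked norms are Euclidean.

Differences of nonnegative $k$-sparse codes form the set $\mathcal H_k^+$ of vectors with at most $k$ positive and at most $k$ negative entries. For weights $w\in[0,1]^m$, put

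$$\kappa_k(w)=\inf\{L\ge0:\ \|D(wh)\|\le L\|Dh\|\ \text{ for all }h\in\mathcal H_k^+\}.$$

Call $w$ *$K$-stable* if $\kappa_k(w)\le K$. At reconstruction tolerance $\varepsilon$, the worst disagreement between two outcomes of the intervention is $2\varepsilon\kappa_k(w)$ (Anonymous, 2026, Theorem 1).

For a target $T$, the *relative collateral* $\mathcal C_D(w;T)$ is the supremum of $\|D((w-\mathbf 1_T)z)\|/\|Dz\|$ over nonnegative $k$-sparse $z$ with $Dz\ne0$. One-sparse codes show that $\mathcal C_D(w;T)\ge\max_{j\notin T}w_j$.

Throughout, $K>1$ and $0<c<1$. A *$(K,c)$-attenuation of $T$* is a $K$-stable $w$ with $w=1$ on $T$ and $0\le w\le c$ elsewhere. Write

$$u=\frac wK,\qquad u_*=\frac1K,\qquad a=\frac cK,\qquad b_\zeta(x)=\frac{x-\zeta}{1-\zeta x},\qquad \beta=\frac1{b_a(u_*)}=\frac{K^2-c}{K(1-c)}.$$

The number $\beta$ increases strictly with $c$ and tends to $K$ as $c\to0$. Since $b_\zeta(u_*)$ decreases in $\zeta$,

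$$b_\zeta(u_*)\ge1/\beta\qquad(0\le\zeta\le a). \tag{1}$$

Call $v\in(-1,1)^m$ *contractive* if

$$\mathcal E_v(h):=\|Dh\|^2-\|D(vh)\|^2=\sum_{i,j}\Gamma_{ij}(1-v_iv_j)h_ih_j\ge0\qquad\text{for all }h\in\mathcal H_k^+. \tag{2}$$

Thus $w$ is $K$-stable exactly when $u$ is contractive. Multiplication by a nonnegative vector preserves $\mathcal H_k^+$, whereas multiplication by a signed vector need not.

**Lemma 1 (Möbius invariance).** *If $v$ is contractive and $-1<\zeta<1$, then $-v$ and $b_\zeta(v)$ are contractive.*

*Proof.* The first claim is immediate. The identity

$$1-b_\zeta(x)b_\zeta(y)=\frac{(1-\zeta^2)(1-xy)}{(1-\zeta x)(1-\zeta y)}$$

gives $\mathcal E_{b_\zeta(v)}(h)=(1-\zeta^2)\,\mathcal E_v\big(h/(1-\zeta v)\big)$, and $1-\zeta v$ is positive. □

**Theorem 2 (Exact exchange rate).** *If $T$ has a $(K,c)$-attenuation, then*

$$\kappa_k(\mathbf 1_T)\le\beta^{2k-1}.$$

*Conversely, for all $k,K,c$ and $\eta>0$, there are a dictionary with $2k$ independent columns, a singleton $T$, and a $(K,c)$-attenuation with $\mathcal C_D(w;T)\le c$, such that*

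$$\kappa_k(\mathbf 1_{T'})>\beta^{2k-1}-\eta\qquad\text{whenever }T\subseteq T'\text{ and }T'\text{ omits a column}.$$

*Proof of the upper bound.* Take $h\in\mathcal H_k^+$ with $\mathbf 1_Th\ne0$. Let $\zeta_1<\dots<\zeta_q$ be the values of $u$ on $\operatorname{supp}(h)\setminus T$, so $q\le2k-1$. Set $h^{(0)}=h$ and $h^{(j)}=b_{\zeta_j}(u)h^{(j-1)}$.

Each step removes the coordinates with $u_i=\zeta_j$. Since the values are removed in increasing order, $b_{\zeta_j}(u)$ is nonnegative on the support of $h^{(j-1)}$. Every $h^{(j)}$ therefore lies in $\mathcal H_k^+$, and Lemma 1 gives $\|Dh^{(q)}\|\le\|Dh\|$. Finally, $h^{(q)}=\prod_jb_{\zeta_j}(u_*)\,\mathbf 1_Th$, so (1) proves the bound. □

Appendix A constructs the extremal dictionaries. For example, take $k=64$, $K=1.1$, and one percent collateral. Every binary intervention containing the target, other than deleting everything, can then have modulus above $2\times10^5$.

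Solving the upper bound for $c$ gives a necessary cost of stabilization.

**Corollary 3 (Unavoidable collateral).** *If $\kappa_k(\mathbf 1_T)\ge L^{2k-1}$ with $L>K$, then every $K$-stable $w\in[0,1]^m$ equal to one on $T$ satisfies*

$$\mathcal C_D(w;T)\ge\frac{K(L-K)}{KL-1}.$$

## 3 COHERENCE DIVIDES SPARSITY BY THE UNIQUENESS THRESHOLD

The extremal dictionaries above have nearly parallel columns. At coherence $\mu$, all $k$-sparse codes are unique when $k<k_\mu:=(1+1/\mu)/2$ (Donoho and Elad, 2003). This threshold continues to govern rounding at sparsities far beyond it.

**Theorem 4 (Coherence exponent).** *Suppose $D$ has coherence at most $\mu\in(0,1]$, and put $q=\lceil k/k_\mu\rceil$. If $T$ has a $(K,c)$-attenuation, then*

$$\kappa_k(\mathbf 1_T)\le4k\,\beta^{2q-1}.$$

*If $k_\mu$ is an integer dividing $k$, then for all $K,c$ and $\eta>0$ there is such an instance with $\mathcal C_D(w;T)\le c$ and $\kappa_k(\mathbf 1_T)>\beta^{2q-1}-\eta$.*

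The proof of Theorem 2 spends one factor of $\beta$ on each competing feature. Here we handle them together. We choose $q$ orthogonal polynomials whose normalized evaluations at the competing weights form a tight frame. Multiplying $\Gamma$ entrywise by the squared inner products of this frame makes it diagonally dominant. Squaring costs degree $2q-2$, and removing the target costs one more factor. Appendix B gives the argument and the matching construction.

## 4 BOUNDED TREEWIDTH REMOVES THE DEPENDENCE ON SPARSITY

A *tree decomposition* of a graph is a tree of vertex sets, called bags. Each edge lies in a bag, and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least $t$ for which bags of size at most $t+1$ suffice.

**Theorem 5 (Treewidth exponent).** *Suppose every subgraph of the Gram graph on at most $2k$ vertices has treewidth at most $t$, where $t\ge1$. If $T$ has a $(K,c)$-attenuation, then*

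$$\kappa_k(\mathbf 1_T)\le\Big(1-(1-\beta^{-2t})^{1/t}\Big)^{-1/2}\le\sqrt t\,\beta^t. \tag{3}$$

*For $t\le2k-1$, there are such instances with $\mathcal C_D(w;T)\le c$ and $\kappa_k(\mathbf 1_T)$ arbitrarily close to $\beta^t$.*

On forests, (3) reads $\kappa_k(\mathbf 1_T)\le\beta$ for every $k$. In the orthogonal-pair family of Anonymous (2026), the optimal extra weight $c_K=K(1-4K/5)/(K-4/5)$ gives $\beta=5/4$. The distinct directions of that family are therefore extremal among all forest dictionaries.

A positive semidefinite matrix supported on the graph splits into positive semidefinite pieces supported on bags (Agler et al., 1988). Condition (2), however, is only a copositivity condition. The corresponding completion property fails on general chordal graphs (Drew and Johnson, 1998). We instead construct a positive random vector $f$ satisfying

$$\mathbb E f_if_j=\frac{\exp(-\tau\,\mathbf 1_T(i)\mathbf 1_T(j))}{1-u_iu_j} \tag{4}$$

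on the diagonal and on edges, for a suitable $\tau>0$. Averaging $\mathcal E_u(fh)\ge0$ then isolates the target. After taking logarithms, (4) prescribes Euclidean distances, and these can be glued across bags. Appendix C supplies the details.

## 5 A CONVERSE, EVEN FOR PLANAR GRAM GRAPHS

The sharp examples in Theorem 5 have complete Gram graphs. One might therefore expect bounded degree, or the absence of a large complete minor, to limit the exponent. Neither does.

Let $R_G(K,c)$ be the supremum of $\kappa_k(\mathbf 1_T)$ over all $k$, all dictionaries with Gram graph $G$, and all targets with a $(K,c)$-attenuation.

**Theorem 6 (Large treewidth forces a large exponent).** *The following hold for all $K,c$.*

1. *For every $j\ge1$, there is a planar graph $H_j$ on at most $16^j$ vertices with $R_{H_j}(K,c)\ge\beta^{2^j}$.*
2. *For an absolute constant $\gamma>0$, every graph $G$ of treewidth $t\ge1$ satisfies*
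$$\beta^{\,t^\gamma/2}\le R_G(K,c)\le\sqrt t\,\beta^t.$$

*Both lower bounds hold already for dictionaries with $m$ independent columns, $k=m$, and $\mathcal C_D(w;T)\le mc$.*

The graphs do not depend on $c$, and $\beta>K$. These losses therefore persist with arbitrarily small relative collateral.

The construction begins with one edge, at one end of which we temporarily allow access to a Szegő kernel and its first $2^j-1$ derivatives. A vertex with $2s$ such variables can be simulated by a planar fan of vertices with $s$ variables each. Hermite interpolation recovers the missing derivatives, and a penalty makes the interpolants agree. The penalty can be strong enough to preserve stability while its cost on the extremal direction tends to zero. After $j$ rounds, every vertex is an ordinary column. Appendix D proves this and transfers it to other graphs through grid minors.

**Corollary 7 (Dichotomy).** *Fix any $K>1$ and $0<c<1$. A class $\mathcal G$ of graphs has $\sup_{G\in\mathcal G}R_G(K,c)<\infty$ if and only if its treewidth is bounded.*

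Edgeless graphs have $R_G=1$, and Theorem 6 covers all others. In particular, hexagonal grids admit no uniform bound, although they are planar and have maximum degree three.

## 6 SCOPE AND LIMITATIONS

**Limitations.** The results concern the worst case over all admissible codes and amplitudes. A large deletion modulus requires an ill-conditioned set of at most $2k$ columns, and we do not claim that trained decoders contain the extremal configurations. The prefactors $4k$ and $\sqrt t$ may not be optimal. The coherence exponent is proved sharp only under the stated divisibility condition. For an individual graph, Theorem 6 determines the exponent only up to a polynomial.

**Conclusion.** A certificate for a nearly binary attenuation also certifies the corresponding deletion, after the budget is raised to a power. That power is $2k-1$ in general. Low coherence reduces it by measuring sparsity in units of the uniqueness threshold. A correlation pattern makes it independent of sparsity exactly when the treewidth is bounded.

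## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked or independently reviewed.

## REPRODUCIBILITY STATEMENT

No claim depends on an experiment. The appendices complete all proofs and state the external theorems they use.

## A EXTREMAL DICTIONARIES

Identify $\ell^2$ with the Hardy space $H^2$ of real power series with square-summable coefficients. The Szegő kernel

$$\sigma(x)=(1,x,x^2,\dots)$$

corresponds to the function $1/(1-xz)$, and $\langle F,\sigma(x)\rangle=F(x)$. Multiplication by $b_\zeta$ is an isometry of $H^2$, since $|b_\zeta|=1$ on the unit circle. Finitely many vectors in $\ell^2$ can be represented isometrically in a Euclidean space.

The following is the classical model-operator example, with its signs recorded.

**Lemma 8 (Szegő dictionary).** *For all $q\ge1$ and $\eta>0$, there are independent unit columns $d_0,\dots,d_q$, the target $T=\{0\}$, and weights with $w_0=1$ and $0<w_j<c$ for $j\geq1$, such that:*

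1. *$\|D(wh)\|\le K\|Dh\|$ for every real $h$;*
2. *$\|D((w-\mathbf 1_T)z)\|\le c\|Dz\|$ for every $z\ge0$;*
3. *some $h$ with alternating signs has $\|D(\mathbf 1_Th)\|>(\beta^q-\eta)\|Dh\|$;*
4. *$\|d_i-d_j\|\le\beta^{-q}$ for $i,j\ge1$.*

*Proof.* Choose $x_0=u_*>a>x_1>\dots>x_q>0$. Put $d_j=\sigma(x_j)/\|\sigma(x_j)\|$ and $w_j=Kx_j$. The columns are independent by the Vandermonde determinant. The backward shift is a contraction and sends $d_j$ to $x_jd_j$, which proves item 1. All Gram entries are positive, so expanding the squared norms proves item 2.

Let $B=\prod_{l=1}^qb_{x_l}$. Partial fractions give

$$\frac{B(z)}{1-x_0z}=\sum_{j=0}^q\frac{\alpha_j}{1-x_jz},\qquad \alpha_j=\frac{\prod_{l=1}^q(1/x_j-x_l)}{\prod_{0\le l\le q,\ l\ne j}(1-x_l/x_j)}.$$

The sign of $\alpha_j$ is $(-1)^j$, and $\alpha_0=1/B(u_*)$. Set $h_j=\alpha_j\|\sigma(x_j)\|$. Then $\|Dh\|=\|\sigma(x_0)\|$ and $\|D(\mathbf 1_Th)\|=\|\sigma(x_0)\|/B(u_*)$. Taking $x_1,\dots,x_q$ sufficiently close to $a$ proves items 3 and 4. □

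For Theorem 2, take $q=2k-1$. The vector in item 3 has $k$ entries of each sign, which handles $T'=T$. Any other permitted $T'$ contains one nontarget column and omits another. The difference of their coordinate vectors has amplification at least $\beta^q$, by item 4.

For the sharpness claim in Theorem 5, take $q=t$. The Gram graph is complete on $t+1$ vertices, and the vector in item 3 lies in $\mathcal H_k^+$. The modulus is also at most $\beta^t$, because the proof of Theorem 2 uses at most $t$ factors on this dictionary.

## B PROOF OF THE COHERENCE EXPONENT

### B.1 Orthogonal polynomials in isotropic position

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. Call $p$ *alternating* if $p(-y)$ has nonnegative coefficients. Sums and products of alternating polynomials are alternating, and they satisfy $\|p\|_1=p(-1)$.

**Lemma 9 (Polynomial tight frame).** *Let $1\le q\le N$ and $y_1,\dots,y_N\ge0$. There are alternating polynomials $p_1,\dots,p_q$ of degree less than $q$ and unit vectors $v_1,\dots,v_N\in\mathbb R^q$ such that, with $P=\sum_lp_l^2$,*

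$$P(-1)=1,\qquad \big(p_l(y_i)\big)_{l=1}^q=\sqrt{P(y_i)}\,v_i,\qquad \sum_iv_iv_i^\top=\frac NqI.$$

*Proof.* First suppose the nodes are distinct. We use the standard variational proof of radial isotropy. Put $r_i=(1,y_i,\dots,y_i^{q-1})^\top$ and

$$M(x)=\sum_ie^{x_i}r_ir_i^\top,\qquad \Phi(x)=\log\det M(x)-\frac qN\sum_ix_i.$$

By Cauchy–Binet, $\det M(x)=\sum_{|J|=q}V_J^2\exp(\sum_{i\in J}x_i)$, where every Vandermonde determinant $V_J$ is nonzero. The function $\Phi$ is unchanged by adding a constant to all coordinates.

If $q=N$, then $\Phi$ is constant. If $q<N$, the positively homogeneous function $\max_{|J|=q}\sum_{i\in J}x_i$ is positive at every nonzero point of the hyperplane $\sum_ix_i=0$, so $\Phi$ is coercive there. In both cases $\Phi$ has a minimizer. At this point,

$$e^{x_i}r_i^\top M(x)^{-1}r_i=q/N\qquad\text{for every }i.$$

Let $p_1,\dots,p_q$ be orthonormal polynomials of degrees $0,\dots,q-1$ for the measure $\sum_ie^{x_i}\delta_{y_i}$. The last identity says $e^{x_i}P(y_i)=q/N$. Orthonormality then gives $\sum_iv_iv_i^\top=(N/q)I$ for the normalized evaluation vectors.

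The zeros of these polynomials are real and lie in the convex hull of the nodes. Each polynomial is therefore alternating after a choice of sign. A common positive rescaling gives $P(-1)=1$.

For repeated nodes, approximate by distinct nonnegative nodes. Since $\|p_l\|_1=p_l(-1)\le1$ and $\|v_i\|=1$, a subsequence converges. All the asserted properties pass to the limit. □

### B.2 The upper bound

Fix $h\in\mathcal H_k^+$ with $\mathbf 1_Th\ne0$. Put $S=\operatorname{supp}(h)\setminus T$ and $N=2k-1$. Then $|S|\le N$ and $q\le k\le N$.

**Removing the target.** Let $\theta=1/\beta$ and $y=-b_a(u)$. By Lemma 1, $y$ is contractive. It equals $-\theta$ on $T$ and is nonnegative elsewhere. Put

$$g=b_{-\theta}(y)h=\frac{y+\theta}{1+\theta y}\,h.$$

Then $g\in\mathcal H_k^+$ is supported on $S$, and Lemma 1 gives $\|Dg\|\le\|Dh\|$. Since $y\ge0$ on $S$, every $y^rg$ lies in $\mathcal H_k^+$. Iterating contractivity and summing monomials gives

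$$\|D(p(y)g)\|\le\|p\|_1\|Dh\|\qquad\text{for every polynomial }p. \tag{5}$$

All multipliers of $g$ below are evaluated only on $S$.

**Diagonal dominance.** Apply Lemma 9 to $(y_i)_{i\in S}$, padded with zeros to length $N$, and put $\tilde g=P(y)g$. By (5),

$$\sum_{i,j\in S}\Gamma_{ij}\langle v_i,v_j\rangle^2\tilde g_i\tilde g_j=\sum_{l,l'}\|D(p_l(y)p_{l'}(y)g)\|^2\le P(-1)^2\|Dh\|^2=\|Dh\|^2.$$

The matrix $(\Gamma_{ij}\langle v_i,v_j\rangle^2)_{i,j\in S}$ has unit diagonal. By the tight-frame identity, its absolute off-diagonal row sums are at most $\mu(N/q-1)$. Since $q\ge2k\mu/(1+\mu)$, its least eigenvalue is at least

$$1+\mu-\frac{\mu(2k-1)}q\ge\frac{1+\mu}{2k}.$$

The largest eigenvalue of $\Gamma[S]$ is at most $1+\mu(2k-2)\le k(1+\mu)$. Together with $y+\theta\ge1/\beta$ on $S$, these bounds give

$$\Big\|D\frac{\tilde g}{y+\theta}\Big\|^2\le k(1+\mu)\beta^2\|\tilde g\|^2\le2k^2\beta^2\|Dh\|^2. \tag{6}$$

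**Undoing the first factor.** Write $P(x)=\sum_{r=0}^{2q-2}\pi_r(-x)^r$, where $\pi_r\ge0$ and $\sum_r\pi_r=1$. Put $Z=P(-\theta)$, so $Z\ge\theta^{2q-2}$. The polynomial

$$\psi(x)=\frac{Z-P(x)}{x+\theta}=\sum_r\pi_r\sum_{s=0}^{r-1}\theta^{r-1-s}(-x)^s$$

is alternating, so $\|\psi\|_1=(1-Z)/(1-\theta)$. Moreover,

$$h-\mathbf 1_Th=\Big(\theta+\frac{1-\theta^2}{y+\theta}\Big)g=\theta g+\frac{1-\theta^2}Z\Big(\psi(y)g+\frac{\tilde g}{y+\theta}\Big).$$

The triangle inequality, (5), and (6) yield

$$\|D(\mathbf 1_Th)\|\le\Big(1+\theta+\frac{(1+\theta)(1-Z)+\sqrt2\,k\beta}Z\Big)\|Dh\|=\frac{1+\theta+\sqrt2\,k\beta}{Z}\,\|Dh\|.$$

The last coefficient is at most $4k\beta^{2q-1}$. □

### B.3 The matching construction

Let $r=k_\mu$ be an integer and $k=qr$, so $\mu=1/(2r-1)$. The case $r=1$ is Theorem 2.

For $r\ge2$, take the dictionary $D$ of Lemma 8 with $2q$ columns. For each column $i$, choose a regular simplex of unit vectors $\nu_{i1},\dots,\nu_{ir}$, with sum zero, in its own orthogonal space. Define unit columns

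$$d'_{il}=\sqrt\mu\,d_i\oplus\sqrt{1-\mu}\,\nu_{il}.$$

Distinct columns in one block have inner product $\mu-(1-\mu)/(r-1)=-\mu$. Columns in different blocks have inner product $\mu\Gamma_{ij}$. The coherence is therefore $\mu$.

Give block $i$ the weight $w_i$, and target block $0$. With $\bar h_i=\sum_lh_{il}$,

$$\|D'h\|^2=\mu\|D\bar h\|^2+(1-\mu)\sum_i\Big\|\sum_lh_{il}\nu_{il}\Big\|^2.$$

Applying items 1 and 2 of Lemma 8 to the first term, and the bounds on $w_i$ to the others, proves $K$-stability and collateral at most $c$.

Finally, repeat each entry of the alternating vector in item 3 throughout its block. The resulting vector has $qr=k$ entries of each sign. Its simplex components vanish, so its amplification still exceeds $\beta^{2q-1}-\eta$. □

## C PROOF OF THE TREEWIDTH EXPONENT

Fix $h\in\mathcal H_k^+$. Restrict all indices to its support, and take a tree decomposition of the induced Gram graph with bags of size at most $t+1$. Put $p=\mathbf 1_T$ and

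$$\tau=-\frac1t\log(1-\beta^{-2t}),\qquad L_{ij}=-\log(1-u_iu_j)=\sum_{r\ge1}\frac{u_i^ru_j^r}r,$$

$$\Delta_{ij}=L_{ii}+L_{jj}-2L_{ij}-\tau(p_i-p_j)^2.$$

### C.1 Euclidean distances on one bag

Schoenberg's criterion states that a symmetric matrix with zero diagonal consists of squared Euclidean distances if and only if its quadratic form is nonpositive on vectors with coordinate sum zero. To realize $\Delta$ on a bag $S$, it therefore suffices to prove

$$\tau\Big(\sum_{i\in S}\alpha_ip_i\Big)^2\le\sum_{i,j\in S}\alpha_i\alpha_jL_{ij}\qquad\text{whenever }\sum_{i\in S}\alpha_i=0. \tag{7}$$

If $p$ is constant on $S$, the left side vanishes and the right side is nonnegative. Otherwise $q=|S\setminus T|$ lies between $1$ and $t$. Define

$$B=\prod_{j\in S\setminus T}b_{u_j},\qquad \rho=B(u_*),\qquad \ell=-\log(1-\rho^2),\qquad \phi(z)=-\log(1-\rho B(z))=\sum_{r\ge0}\phi_rz^r.$$

Then $\phi(u_i)=\ell p_i$ on $S$. By (1), $\beta^{-t}\le\rho<1$, so $\ell/q\ge\tau$.

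The Blaschke product $B$ covers the unit disc $q$ times. Changing variables in the area integral gives

$$\sum_{r\ge1}r\phi_r^2=\frac1\pi\int_{|z|<1}|\phi'(z)|^2\,dA=\frac q\pi\int_{|z|<1}\Big|\frac{\rho}{1-\rho z}\Big|^2dA=q\ell.$$

Because $\sum_i\alpha_i=0$, the constant term of $\phi$ contributes nothing to $\sum_i\alpha_i\phi(u_i)$. Cauchy–Schwarz now gives

$$\ell^2\Big(\sum_i\alpha_ip_i\Big)^2=\Big(\sum_{r\ge1}\phi_r\sum_i\alpha_iu_i^r\Big)^2\le q\ell\sum_{i,j}\alpha_i\alpha_jL_{ij}.$$

This proves (7). Each bag has at most $t+1$ points, so its realization can be placed in $\mathbb R^t$.

### C.2 Gluing and averaging

Root the decomposition and process the bags from the root downward. A bag's realization and its parent's realization have the same distances on their intersection. Move the former by an isometry of $\mathbb R^t$ so that they coincide there. By the subtree property, every previously placed vertex of the bag belongs to its parent. We obtain points $X_i\in\mathbb R^t$ with $\|X_i-X_j\|^2=\Delta_{ij}$ whenever $i$ and $j$ share a bag.

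Let $\xi$ be a standard Gaussian vector in $\mathbb R^t$, and define the lognormal variables

$$f_i=\exp\Big(\tfrac12(L_{ii}-\tau p_i)+\langle\xi,X_i\rangle-\|X_i\|^2\Big).$$

Whenever $i$ and $j$ share a bag, including when $i=j$,

$$\log\mathbb Ef_if_j=\tfrac12\big(L_{ii}+L_{jj}-\tau p_i-\tau p_j-\Delta_{ij}\big)=L_{ij}-\tau p_ip_j.$$

This is (4), and it covers every pair with $\Gamma_{ij}\ne0$. Since $f>0$, we have $fh\in\mathcal H_k^+$. Hence

$$0\le\mathbb E\,\mathcal E_u(fh)=\sum_{i,j}\Gamma_{ij}h_ih_je^{-\tau p_ip_j}=\|Dh\|^2-(1-e^{-\tau})\|D(\mathbf 1_Th)\|^2.$$

This proves the first inequality in (3). The second follows from $(1-x)^{1/t}\le1-x/t$ for $0\le x\le1$. Sharpness was proved in Appendix A. □

## D THE PLANAR CONSTRUCTION AND THE DICHOTOMY

### D.1 Networks and dictionaries

A *network* on a graph assigns to each vertex $v$ a node $x_v$, an order $s_v\ge1$, and variables $\xi_v=(\xi_{v,r})_{0\le r<s_v}$. Target vertices have node $u_*$ and order one. All other nodes lie in $(0,a)$. The network also has a positive definite quadratic form $Q$, in which variables of distinct vertices are multiplied only if those vertices are adjacent.

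We evaluate $Q$ on $\ell^2$-valued variables by replacing products with inner products. Define two numbers:

- $E$ is the value of $Q$ at $\xi_{v,r}=\sigma^{(r)}(x_v)$, the $r$-th derivative of the Szegő kernel.
- $A$ is the value of $Q$ when all target variables equal one and all others equal zero.

Positive definiteness gives $E>0$. The *gain* of the network is

$$\sqrt{\frac{A}{(1-u_*^2)E}}.$$

**Lemma 10 (Realization).** *Suppose a network on an $m$-vertex graph $G$ has all orders equal to one and a nonzero coefficient on every edge. For $k=m$, there are a dictionary with independent columns and Gram graph $G$, and a $(K,c)$-attenuation of the target, such that $\kappa_m(\mathbf 1_T)$ is at least the gain and $\mathcal C_D(w;T)\le mc$.*

*Proof.* Write $Q$ also for the symmetric matrix of the form, and let $X=\operatorname{diag}(x_v)$. The matrix

$$\tilde\Gamma=\sum_{r\ge0}X^rQX^r,\qquad \tilde\Gamma_{ij}=\frac{Q_{ij}}{1-x_ix_j},$$

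is positive definite and has graph $G$. Choose $\tilde D$ with this Gram matrix, and set $w_v=Kx_v$. Since $\tilde\Gamma-X\tilde\Gamma X=Q\succ0$, we have $\|\tilde D(wh)\|\le K\|\tilde Dh\|$ for every real $h$. Furthermore,

$$\|\tilde D\mathbf 1\|^2=E,\qquad \|\tilde D\mathbf 1_T\|^2=\frac A{1-u_*^2}.$$

Because $\mathcal H_m^+=\mathbb R^m$, nonzero rescalings of the columns preserve both moduli. Normalize the columns, and choose their signs to maximize the norm of their sum $F$. The inequality $\|F-2d_j\|\le\|F\|$ gives $\langle F,d_j\rangle\ge1$. Thus, for $z\ge0$,

$$\|D((w-\mathbf 1_T)z)\|\le c\sum_jz_j\le c\langle F,Dz\rangle\le cm\|Dz\|.\qquad\square$$

### D.2 Halving the order of a vertex

**Lemma 11 (Planar replacement).** *In a connected planar network, let $v$ be a nontarget vertex of order $2s$ and degree $d\ge1$. It can be replaced by $d+2$ nontarget vertices of order $s$, with an arbitrarily small change in gain. The new graph is connected and planar and has $3d+1$ more edges. Each former neighbor of $v$ is adjacent to exactly two of the new vertices.*

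*Proof.* **The graph.** List the neighbors $v_1,\dots,v_d$ in their cyclic order in a planar drawing. Replace $v$ by a path $y_0,\dots,y_d$ and a hub $y_*$ adjacent to every path vertex. Join $v_l$ to $y_{l-1}$ and $y_l$. Drawing the path around the hub and doubling the old edges preserves planarity. We have removed $d$ edges and added $4d+1$.

Give the new vertices offsets $o(y_l)=l\bmod2$ and $o(y_*)=2$. Their nodes are $x_v+\epsilon\,o(y)$, which lie in $(0,a)$ for small $\epsilon>0$. All constants below are independent of $\epsilon$.

**The form.** Let $\xi'$ collect the old variables outside $v$, and write

$$Q(\xi_v,\xi')=Q_0(\xi_v)+Q_1(\xi')+\sum_{l=1}^d\langle\xi_v,C_l\xi_{v_l}\rangle.$$

For each $l$, let $\pi_l$ be the unique polynomial of degree less than $2s$ with

$$\pi_l^{(r)}(o(y))=\epsilon^r\xi_{y,r}\qquad\big(y\in\{y_{l-1},y_l\},\ 0\le r<s\big).$$

Define a substitute $\omega_l$ for the old variables of $v$, and a residual $\rho_l$ at the hub:

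$$\omega_l=\big(\epsilon^{-r}\pi_l^{(r)}(0)\big)_{0\le r<2s},\qquad \rho_l=\big(\pi_l^{(r)}(2)-\epsilon^r\xi_{y_*,r}\big)_{0\le r<s}.$$

With $\rho=(\rho_1,\dots,\rho_d)$, set

$$Q_\epsilon=Q_0(\omega_1)+Q_1(\xi')+\sum_{l=1}^d\langle\omega_l,C_l\xi_{v_l}\rangle+\epsilon^{1-4s}\|\rho\|^2. \tag{8}$$

The vector $\omega_l$ involves only $y_{l-1}$ and $y_l$. The residual $\rho_l$ involves only the triangle $y_{l-1}y_ly_*$. Thus (8) respects the new graph.

**Positive definiteness.** The polynomial $\pi_{l+1}-\pi_l$ vanishes to order $s$ at $o(y_l)$. Its derivatives of orders below $s$ at $2$ are $\rho_{l+1}-\rho_l$. These data determine it by Hermite interpolation, so its coefficients are $O(\|\rho\|)$. Consequently,

$$\|\omega_l-\omega_1\|\le C\epsilon^{1-2s}\|\rho\|.$$

Let $\lambda>0$ be the least eigenvalue of $Q$, and put $Y=\|(\omega_1,\xi')\|$. Comparing (8) with $Q(\omega_1,\xi')$ gives

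$$Q_\epsilon\ge\lambda Y^2-C'\epsilon^{1-2s}Y\|\rho\|+\epsilon^{1-4s}\|\rho\|^2.$$

The right side is positive definite in $(Y,\|\rho\|)$ once $C'^2\epsilon<4\lambda$. If $Y=0$ and $\rho=0$, then every $\pi_l$ vanishes, and so do all variables. Hence $Q_\epsilon$ is positive definite for small $\epsilon$.

**The gain.** The number $A$ is unchanged, since all new variables are zero in its definition.

To compute the new value of $E$, substitute $\xi_{y,r}=\sigma^{(r)}(x_v+\epsilon\,o(y))$. Each $\pi_l$ then interpolates the $\ell^2$-valued function $\zeta\mapsto\sigma(x_v+\epsilon\zeta)$. On $[0,2]$, this function and its derivatives of orders below $s$ differ by $O(\epsilon^{2s})$ from those of

$$\pi(\zeta)=\sum_{r<2s}\frac{\epsilon^r\sigma^{(r)}(x_v)}{r!}\,\zeta^r.$$

Interpolation at the offsets is a fixed linear map that reproduces $\pi$. Therefore $\pi_l-\pi$ has coefficients $O(\epsilon^{2s})$, and

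$$\omega_l=\big(\sigma^{(r)}(x_v)\big)_{r<2s}+O(\epsilon),\qquad \|\rho\|=O(\epsilon^{2s}).$$

The penalty in (8) contributes $O(\epsilon^{1-4s}\epsilon^{4s})=O(\epsilon)$. The other terms sum to $E+O(\epsilon)$. □

### D.3 Iterating the replacement

Fix $j\ge0$ and put $q=2^j$. Start with one edge joining a target vertex to a vertex of order $q$ at a node $x\in(0,a)$.

The orthogonal complement of $\operatorname{span}\{\sigma^{(r)}(x):r<q\}$ consists of the functions vanishing to order $q$ at $x$, so it equals $b_x^qH^2$. The distance from $\sigma(u_*)$ to this span is therefore

$$\sup_{\|F\|=1}|b_x(u_*)^qF(u_*)|=b_x(u_*)^q\|\sigma(u_*)\|.$$

Let $\sum_r\alpha_r\sigma^{(r)}(x)$ be the nearest point, and take

$$Q=\Big(\xi_{\mathrm{target}}-\sum_r\alpha_r\xi_r\Big)^2+\delta\|\xi\|^2.$$

As $\delta\downarrow0$ and then $x\uparrow a$, the gain tends to $\beta^q$.

In one round, apply Lemma 11 successively to each nontarget vertex present at the start of the round. Choose each $\epsilon$ after the preceding ones have been fixed. A vertex with degree $d_0\ge1$ at the start has degree at most $2d_0$ when it is replaced. Its replacement therefore adds at most $6d_0+1\le7d_0$ edges. Each round multiplies the number of edges by at most $15$.

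After $j$ rounds, all orders equal one. The resulting connected planar graph $H_j$ has at most $15^j+1$ vertices, which is at most $16^j$ for $j\ge1$. It does not depend on $K$, $c$, or the numerical choices, and it carries networks with gain arbitrarily close to $\beta^{2^j}$.

A small perturbation makes every edge coefficient nonzero while retaining positive definiteness. Lemma 10 then proves part 1 of Theorem 6.

### D.4 Passing to graphs of large treewidth

**Lemma 12 (Minors).** *If $H$ is a minor of $G$, then the gain of any order-one network on $H$ is a limit of gains of order-one networks on $G$ with all edge coefficients nonzero.*

*Proof.* Represent the vertices of $H$ by disjoint connected branch sets in $G$. Each branch set inherits the node and target status of its vertex. Place each diagonal term of $Q$ at one vertex of the corresponding branch set. Place each cross term on one edge joining the corresponding branch sets.

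The resulting form agrees with $Q$ on vectors constant on every branch set. These vectors are exactly the kernel of the positive semidefinite form $\sum(\xi_y-\xi_{y'})^2$, summed over edges inside branch sets. Adding a sufficiently large multiple of this form gives a positive definite form on the union of the branch sets. It changes neither $A$ nor $E$.

Make each unused vertex a nontarget vertex with an arbitrary node in $(0,a)$, and give it a term $\delta\xi_y^2$. Take $\delta$ small, and then perturb the edge coefficients to be nonzero. □

We use two published results. Every graph of treewidth $t$ has a square grid minor of side $\Omega(t^{\gamma_0})$, for an absolute constant $\gamma_0>0$ (Chekuri and Chuzhoy, 2016). Every planar graph on $N$ vertices is a minor of a square grid of side $O(N)$ (Robertson et al., 1994). Hence there is an absolute constant $C$ such that, for $N\ge2$, treewidth at least $N^C$ forces every planar graph on at most $N$ vertices as a minor.

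Given $G$ of treewidth $t\ge1$, choose the largest $j\ge0$ with $16^{Cj}\le t$. Then $H_j$ is a minor of $G$. For $j=0$, this holds because $H_0$ is a single edge. Maximality of $j$ gives $2^j>t^{1/(4C)}/2$. Lemmas 10 and 12 now yield

$$R_G(K,c)\ge\beta^{2^j}\ge\beta^{\,t^\gamma/2},\qquad\gamma=\frac1{4C}.$$

The upper bound is Theorem 5. This completes the proof of Theorem 6. □
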